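# Sharp Update Intervals for Safe Meta-Policies of Stochastic-Gradient Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that trains on streaming data produces a candidate policy in every period, and any replacement of the deployed policy may be a step backward. Zhou, Li, and Zhu (2026) schedule these replacements over $T$ periods under a budget $\epsilon$ on the expected number of harmful ones. For a Gaussian value process, they find the optimal interval of a continuous relaxation up to a bounded error. We characterize the optimizers of the integer problem itself, for general stochastic-approximation learners. With light-tailed, strongly nonlattice noise, every interval between updates of every optimal schedule lies within $3/2+o(1)$ periods of a curve that is explicit up to one multiplier. When the learning dynamics vary over time, we identify this multiplier and show that almost all intervals equal the integer nearest to the curve. The curve is governed by the Chernoff exponent of policy improvement, which in general differs from the signal-to-noise index. We also determine the optimal regret up to $o(1/T)$. With polynomial tails, we show that the logarithmic price of safety becomes a power law, and we find its constant.

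## 1 Introduction

Policies for treatment, lending, and pricing are often trained incrementally, with one gradient step for each new observation. Training raises their value on average, but an unlucky stretch of data can leave a recent candidate behind an older one. An organization that fixes its release dates in advance must decide how much training should separate two releases.

Zhou, Li, and Zhu (2026), henceforth ZLZ, formalize this decision as the choice of a *meta-policy*. They model policy value as a Gaussian process with deterministic drift $\mu$ and volatility $\sigma$. Their main theorem states that a continuous relaxation of the scheduling problem is solved by the interval

$$
\frac{1}{I_{\rm G}(u)}\Big[L_T-\frac32\log L_T+O(1)\Big],\qquad L_T=\log\frac T\epsilon,\quad I_{\rm G}=\frac{\mu^2}{2\sigma^2}, \tag{1}
$$

where $u$ is the elapsed fraction of the horizon. For the integer problem, they obtain the regret up to $O(1/T)$ and the number of updates to first order. They list non-Gaussian risks derived from specific learning algorithms as an open direction.

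We strengthen this theorem in three ways. First, we derive the update risks from the learning recursion, which may be nonlinear, multivariate, and non-Gaussian. The index $I_{\rm G}$ is then replaced by a Chernoff exponent. Second, we control every interval of every optimal integer schedule. Third, we resolve the bounded term, which contains a rounding correction that the relaxation misses. The last two conclusions are new even in the Gaussian model.

The noise distribution has a first-order effect on safety. For a simple stochastic-gradient learner, following (1) with a fixed budget causes about $T^{0.55}$ unsafe updates in expectation. If the noise has a polynomial tail of index $\alpha>2$, the optimal intervals grow like $(T/\epsilon)^{1/\alpha}$, although the variance is finite.

**Related Work.** Safe policy improvement certifies one candidate against a baseline (Thomas et al., 2015), and risk-monotone learning modifies the learner to avoid deterioration (Viering et al., 2019; Mhammedi, 2020). The closest work is ZLZ, which to our knowledge has the best previous results on scheduling a given learner under an unsafe-update budget. We use their formulation and their reduction to update times, and we adapt their construction of a competitive schedule. Their counting argument locates most optimal intervals within a factor $1+o(1)$, whereas we locate all of them within a bounded number of periods.

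Our probabilistic tools are classical. They are the ODE method for stochastic approximation (Kushner and Yin, 2003), the tilting argument of Bahadur and Ranga Rao (1960), and the heavy-tail estimates of Fuk and Nagaev (1971) and Nagaev (1981). Windows of length $\log T$ divided by a large-deviation rate go back to Erdős and Rényi (1970), with second-order terms due to Deheuvels et al. (1986). Those results describe prescribed windows, while here the windows are decision variables coupled by a budget.

Comparing marginal returns is a standard technique in discrete resource allocation (Fox, 1966). The alternative between equidistributed and oscillating rounding errors is familiar from source coding (Szpankowski, 2000). Unlike a separable allocation, a schedule must tile the horizon, so changing one interval displaces others. Our proof uses exchanges that preserve total length, together with risk estimates accurate enough to make the displacement negligible.

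## 2 Problem Setup

Candidates $\pi_0,\dots,\pi_{T-1}$ have random population values $V_0,\dots,V_{T-1}$. A meta-policy is a deterministic map $m$ with $m(t)\le t$, and it deploys $\pi_{m(t)}$ in period $t$. In regret form, the problem of ZLZ is

$$
\min_m\ \mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E[V_t-V_{m(t)}]
\quad\text{s.t.}\quad
S_T=\sum_{t=1}^{T-1}\mathbb P(V_{m(t)}<V_{m(t-1)})\le\epsilon. \tag{2}
$$

Its value is $\mathcal R_T^\star$, and $\epsilon$ may depend on $T$.

If $\mathbb EV_t$ is nondecreasing, some optimizer satisfies $m(t)\in\{m(t-1),t\}$ (ZLZ, Lemma 1). This monotonicity holds for large $T$ in all our settings. We therefore work with *schedules*

$$0=t_0<t_1<\dots<t_K<t_{K+1}=T,\qquad h_k=t_{k+1}-t_k,\qquad u_k=t_k/T.$$

A hold of length $h$ starting at $s$ has *delay* and *risk*

$$\ell(s,h)=2T\sum_{j=0}^{h-1}\mathbb E[V_{s+j}-V_s],\qquad p(s,h)=\mathbb P(V_{s+h}<V_s).$$

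With $\ell_k=\ell(t_k,h_k)$ and $p_k=p(t_k,h_k)$, we have $2T^2\mathcal R_T=\sum_{k\le K}\ell_k$ and $S_T=\sum_{k<K}p_k$. The terminal hold carries no risk.

**Assumption 1 (Learning recursion).** The values are $V_t=v(\theta_t)$, where $\theta_0\in\mathbb R^d$ is fixed, $Z,Z_1,Z_2,\dots$ are i.i.d., and

$$\theta_{t+1}=\theta_t+\frac1T\,G(t/T,\theta_t,Z_{t+1})+\frac{\rho_{t+1}}{T^2}.$$

The equation $\dot{\bar\theta}_u=\mathbb E\,G(u,\bar\theta_u,Z)$, $\bar\theta_0=\theta_0$, has a solution on $[0,1]$ inside an open set $\mathcal O$ on which $\nabla v$ is bounded and Lipschitz. There is a function $M\ge1$ with $\mathbb EM(Z)^2<\infty$ such that each $G(\cdot,\cdot,\zeta)$ is bounded by $M(\zeta)$ and $M(\zeta)$-Lipschitz on $[0,1]\times\mathcal O$, and $|\rho_t|\le M(Z_t)$. Finally, $\sup_{T,t}\mathbb EV_t^2<\infty$.

This covers stochastic-gradient and policy-gradient methods with steps of order $1/T$, the scaling used by ZLZ. No convexity is needed. The quantity that drives the schedule is the *one-step improvement*

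$$\xi_u=\xi_u(Z)=\nabla v(\bar\theta_u)^\top G(u,\bar\theta_u,Z),\qquad \mu(u)=\mathbb E\,\xi_u.$$

## 3 Proposed Schedule

### 3.1 The Chernoff Exponent

**Assumption 2 (Light tails).** We have $\mu>0$ on $[0,1]$. There are $a>0$ and a continuous function $\tau>0$ such that

$$\mathbb Ee^{aM(Z)}<\infty,\qquad \mathbb E[\xi_ue^{-\tau(u)\xi_u}]=0,\qquad \sup_u\mathbb Ee^{-(1+a)\tau(u)\xi_u}<\infty.$$

**Assumption 3 (Strongly nonlattice noise).** $\sup_u\sup_{|\omega|\ge1}|\mathbb Ee^{i\omega\xi_u}|<1$.

Appendix A gives simple sufficient conditions and shows that the model of ZLZ satisfies Assumptions 1–3. Define the Chernoff exponent, tilted variance, and tail prefactor by

$$I(u)=-\log\mathbb Ee^{-\tau(u)\xi_u},\qquad \tilde\sigma(u)^2=\mathbb E[\xi_u^2e^{I(u)-\tau(u)\xi_u}],\qquad \kappa(u)=\frac1{\tau(u)\tilde\sigma(u)\sqrt{2\pi}}.$$

We also set

$$w=\kappa I^{3/2},\qquad A=\frac\mu I,\qquad B=\int_0^1A(u)\,du,\qquad z_T=L_T-\frac32\log L_T.$$

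We call $I$ *nonflat* if $I(U)$ has a density when $U$ is uniform on $[0,1]$. This holds if $I$ is $C^1$ with $I'\ne0$ almost everywhere, and hence for every nonconstant analytic $I$.

### 3.2 A Rounding Rule

For a multiplier $\lambda>0$, define the target interval

$$
y_\lambda(u)=\frac1{I(u)}\left[L_T-\frac32\log L_T+\log\frac{2\lambda\,w(u)\sinh(I(u)/2)}{\mu(u)}\right]. \tag{3}
$$

The *rounding rule* starts at $t_0=0$ and takes $h_k$ to be an integer nearest to $y_\lambda(u_k)$. It stops updating when $t_k+h_k\ge T$.

## 4 Theoretical Analysis

We now describe the optimal intervals, their risks, and the resulting regret. Proofs are in Appendix B. The light-tailed results hold as $T\to\infty$ with

$$L_T\to\infty,\qquad L_T\le T^{1/40}. \tag{4}$$

This allows $Te^{-T^{1/40}}\le\epsilon=o(T)$, which contains the range $T^{-O(1)}\le\epsilon\le O(1)$ treated by ZLZ. Our first result also applies to lattice noise.

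**Lemma 1 (Two-term law).** Under Assumptions 1–2 and (4), $\mathcal R_T^\star=Bz_T/(2T)+O(1/T)$. Every optimal schedule satisfies

$$\sum_{k<K}h_k\Big|h_k-\frac{z_T}{I(u_k)}\Big|+h_K^2=O(T).$$

Lemma 1 controls the intervals on average. The main theorem controls them individually.

**Theorem 1 (Update interval).** Suppose Assumptions 1–3 and (4) hold, and for each $T$ take any optimal schedule for (2). There are numbers $\lambda_T$, bounded away from $0$ and $\infty$, and $\eta_T\to0$ with the following properties.

(a) Every $k<K$ satisfies
$$|h_k-y_{\lambda_T}(u_k)|\le\tfrac32+\eta_T,$$
and the terminal hold has length $O(L_T)$.

(b) All but $O(KL_T^{-1/2})$ indices $k<K$ satisfy $|h_k-y_{\lambda_T}(u_k)|\le\frac12+\eta_T$.

(c) If $I$ is nonflat, one can take $\lambda_T=B$. Moreover, $h_k$ equals the integer nearest to $y_B(u_k)$ for all but $o(K)$ indices.

Part (a) extends (1) to every interval of the true optimizer, with $I$ in place of $I_{\rm G}$. Part (c) gives almost all of these integers exactly.

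In the Gaussian model, $I=I_{\rm G}$ and $w=I/(2\sqrt\pi)$. The stationarity equation in Appendix C.3 of ZLZ shows that their relaxed optimizer is $I^{-1}[z_T+\log(BwI/\mu)]+o(1)$. The curve $y_B$ exceeds it by

$$\frac1I\log\frac{\sinh(I/2)}{I/2}+o(1).$$

Integer schedules must therefore wait longer on average, by an amount that persists as $T$ grows.

**Corollary 1 (Risk per update).** In the setting of Theorem 1, uniformly in $k<K$,

$$p_k=(1+o(1))\,\frac{\epsilon L_T}{T\lambda_T}\,\frac{\mu}{I^2}\cdot\frac{I\,e^{-I(h_k-y_{\lambda_T})}}{2\sinh(I/2)},$$

with all functions evaluated at $u_k$. If $I$ is nonflat, the updates with $u_k$ in a fixed interval $J$ have total risk $\frac\epsilon B\int_JA\,du+o(\epsilon)$.

ZLZ obtain the order of this risk for the schedule generated by their relaxation. Corollary 1 gives an asymptotic equality for the optimizer. Its last factor records the effect of rounding and averages to one over a uniform rounding error.

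**Corollary 2 (Regret and number of updates).** In the setting of Theorem 1,

$$2T\mathcal R_T^\star=\sup_{\lambda>0}D_T(\lambda)+o(1),\qquad D_T(\lambda)=\int_0^1\min_{n\in\mathbb Z}\big\{\mu(n-1)+\lambda we^{z_T-In}\big\}\,du-\lambda. \tag{5}$$

If $I$ is nonflat, then

$$\mathcal R_T^\star=\frac1{2T}\int_0^1\mu\,(y_B-1)\,du+o\Big(\frac1T\Big),\qquad K=T\int_0^1\frac{du}{y_B}+o\Big(\frac T{L_T^2}\Big).$$

In that case, for fixed $\gamma>0$, the rounding rule with $\lambda=Be^\gamma$ has risk $(e^{-\gamma}+o(1))\epsilon$ and regret $\mathcal R_T^\star+(\gamma B+o(1))/(2T)$.

If instead $\mu,I,w$ are constant, write $(z_T+\log w)/I=n_T+f_T$ with $n_T\in\mathbb Z$ and $f_T\in[0,1)$. Then

$$2T\mathcal R_T^\star=\mu\Big[n_T-1+\frac{1-e^{-If_T}}{1-e^{-I}}\Big]+o(1).$$

In the nonflat case, a closed-form schedule is thus feasible and comes within any fixed multiple of $1/T$ of the optimum. In the homogeneous case, the constant term oscillates with $f_T$, so the nonflat hypothesis cannot simply be dropped.

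All these results price safety through $\log(1/\epsilon)$. The next theorem shows that finite variance is not enough for this conclusion.

**Theorem 2 (Polynomial tails).** Suppose Assumption 1 holds, $v$ is bounded, and $\mu>0$. For some $\alpha>2$, suppose that $\mathbb P(M(Z)>x)=O(x^{-\alpha})$ and that $x^\alpha\,\mathbb P(\xi_u<-x)\to b(u)$ for each $u$, where $b$ is continuous and positive. Put

$$\Gamma_T=(T/\epsilon)^{1/\alpha},\qquad \beta=\int_0^1b(u)^{1/(\alpha+1)}du.$$

If $\Gamma_T\to\infty$ and $\Gamma_T=o(T)$, then

$$\mathcal R_T^\star\sim\frac{\beta^{1+1/\alpha}\,\Gamma_T}{2T}.$$

In every optimal schedule, outside holds covering $o(T)$ periods,

$$h_k=(1+o(1))\,\Gamma_T\,\beta^{1/\alpha}\,\frac{b(u_k)^{1/(\alpha+1)}}{\mu(u_k)}.$$

Halving the budget now multiplies the waiting time by $2^{1/\alpha}$. The schedule depends on the frequency $b(u)$ of large setbacks, and the variance does not enter.

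## 5 Worked Example

The following calculation measures the error of a Gaussian approximation. Let $Z$ be exponential with mean one. We learn this mean by stochastic gradient descent on squared loss:

$$\theta_{t+1}=\theta_t+\frac{Z_{t+1}-\theta_t}T,\qquad\theta_0=3,\qquad v(\theta)=-\frac{(\theta-1)^2}2.$$

With $x=2e^{-u}$, we have $\bar\theta_u=1+x$ and $\xi_u=x(1+x-Z)$. Its mean and variance both equal $x^2$. Assumptions 1–3 hold with $\mathcal O=(1,4)$, $M(\zeta)=\zeta+4$, $\tau=1/(1+x)$, and $a=1/4$. Direct integration gives

$$I=x-\log(1+x),\qquad \kappa=\frac1{x\sqrt{2\pi}},\qquad I_{\rm G}=\frac{x^2}2.$$

The exponent $I$ is nonflat, so Theorem 1(c) applies.

Suppose we follow (1) instead. By Lemma B.3, an update at $u_k$ then has risk $\exp\{-L_T\,I(u_k)/I_{\rm G}(u_k)+o(L_T)\}$. The ratio $I/I_{\rm G}=2\int_0^1t(1+xt)^{-1}dt$ is smallest at $u=0$, where it equals $1-\frac12\log3$. Every fixed subinterval of $[0,1]$ contains order $T/L_T$ updates. Hence

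$$S_T=\epsilon\,(T/\epsilon)^{\frac12\log3+o(1)},\qquad \tfrac12\log3\approx0.549.$$

Matching the drift and variance of a learner can therefore exceed the budget by a polynomial factor.

## 6 Conclusion

We characterized optimal integer deployment schedules for stochastic-approximation learners. Under light tails, the Chernoff exponent sets the spacing, and rounding an explicit curve recovers almost all optimal intervals when that exponent is nonflat. Under polynomial tails, spacing and regret follow a power law.

Three questions remain. First, Theorem 1(c) allows a vanishing fraction of intervals to differ from the nearest integer, and we do not locate them. Second, our assumptions exclude dependent data and learners whose drift vanishes within the horizon. Finally, the rounding rule takes the law of $\xi_u$ as known, so its use with estimated exponents needs a separate statistical analysis.

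# Appendices

## A Discussion: Scope of the assumptions

**Sufficient conditions.** Suppose $M(Z)$ has all exponential moments, and $\mu(u)>0$ and $\mathbb P(\xi_u<0)>0$ for every $u$. Then $\mathbb E[\xi_ue^{-t\xi_u}]$ is jointly continuous in $(u,t)$ and decreases strictly in $t\ge0$ from $\mu(u)$ to $-\infty$. Its root $\tau(u)$ is continuous, so Assumption 2 holds. Assumption 3 holds if, for a fixed $c>0$, the law of each $\xi_u$ dominates $c$ times Lebesgue measure on some interval of length $c$. Atoms are allowed.

**The Gaussian model.** In the model of ZLZ, $\mu$ and $\sigma$ are positive $C^1$ functions. The variables $T(V_{t+1}-V_t)$ are independent Gaussians with means $\mu(t/T)+O(1/T)$ and standard deviations $\sigma(t/T)+O(1/T)$. Only differences of values enter (2), so we may set $V_0=0$.

Assumption 1 then holds with $v(\theta)=\theta$, standard normal $Z$, $G=\mu(u)+\sigma(u)\zeta$, and $M=C(1+|\zeta|)$. The $O(1/T)$ terms are absorbed in $\rho$. Assumptions 2–3 hold with $\tau=\mu/\sigma^2$, which gives $I=I_{\rm G}$, $\tilde\sigma=\sigma$, and $\kappa=1/(2\sqrt{\pi I})$.

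## B Proofs for Section 4

We write $L=L_T$, $z=z_T$, and $M_t=M(Z_t)$, and take $T$ large. Positive constants $c,C$ depend only on the learner and may change between lines. Let $\Sigma_h^u$ be a sum of $h$ independent copies of $\xi_u$, and put $m_t=T\,\mathbb E[V_{t+1}-V_t]$. Then

$$\ell(s,h)=2\sum_{i=0}^{h-2}(h-1-i)\,m_{s+i}. \tag{6}$$

### B.1 Reduction to a random walk

Assumption 1 gives $|\xi_u(\zeta)|\le CM(\zeta)$ and $|\xi_u(\zeta)-\xi_{u'}(\zeta)|\le CM(\zeta)|u-u'|$. In particular, $\mu$ is Lipschitz. With $G_i=G(i/T,\bar\theta_{i/T},Z_{i+1})$, define

$$\mathcal E_\delta=\Big\{\max_{t\le T}\Big|\sum_{i<t}(G_i-\mathbb EG_i)\Big|\le\delta T,\quad\sum_{t=1}^TM_t\le(\mathbb EM_1+1)T\Big\}.$$

**Lemma B.1 (Pathwise comparison).** Under Assumption 1, there is $\delta_0>0$ such that, for $1/T\le\delta\le\delta_0$, on $\mathcal E_\delta$,

$$|T(V_{t+1}-V_t)-\xi_u(Z_{t+1})|\le CM_{t+1}\,(\delta+|u-t/T|)\qquad\text{for all }t,u.$$

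*Proof.* Let $\Delta_t=|\theta_t-\bar\theta_{t/T}|$. The function $u\mapsto\dot{\bar\theta}_u$ is Lipschitz, so its Riemann sums have error $O(1/T)$. As long as $\theta_0,\dots,\theta_{t-1}\in\mathcal O$, subtracting the integral equation from the recursion gives

$$\Delta_t\le\delta+\frac CT+\frac1T\sum_{i<t}M_{i+1}\Delta_i.$$

Grönwall's inequality yields $\Delta_t\le(\delta+C/T)e^{\mathbb EM_1+1}\le C\delta$. For small $\delta_0$, induction shows that all iterates, and the segments between consecutive ones, stay in $\mathcal O$.

By the mean value theorem,

$$T(V_{t+1}-V_t)=\nabla v(\theta')^\top[G(t/T,\theta_t,Z_{t+1})+\rho_{t+1}/T]$$

for some $\theta'$ within $C\delta$ of $\bar\theta_{t/T}$. The Lipschitz bounds complete the proof. ∎

### B.2 Delay and risk of one hold

Set $Q_u(h)=h^{-1/2}e^{-I(u)h}$ and $q(u,h)=\mathbb P(\Sigma_h^u<0)$. Part (c) below is the Bahadur–Rao theorem. We include a proof because we need uniformity in $u$.

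**Lemma B.2 (Uniform tails).** Under Assumptions 1–2, $I$ is positive and Lipschitz, and $\kappa$ is positive and continuous. The following hold uniformly in $u$.

(a) For some $x_0>0$, $\mathbb P(\Sigma_h^u<x)\asymp Q_u(h)$ for all $h\ge1$ and $|x|\le x_0$.

(b) Under Assumption 3, $\mathbb P(|\Sigma_h^u|\le x)\le C(x+e^{-ch})Q_u(h)$ for $0<x\le1$.

(c) Under Assumption 3, $q(u,h)=(1+o(1))\,\kappa(u)Q_u(h)$ as $h\to\infty$.

*Proof.* **(I) Regularity.** Let $\tilde{\mathbb P}$ tilt each summand by the density $e^{I(u)-\tau(u)\xi_u}$, so that the summands are centered. By Hölder's inequality, $M^je^{-\tau(u)\xi_u}$ has a uniformly bounded moment of order $1+a/2$ for each $j\ge0$. Thus $I$ and all tilted absolute moments are continuous in $u$. Since $\xi_u\not\equiv0$, we have $\tilde\sigma>0$.

By convexity, $\tau(u)$ is the unique minimizer of $t\mapsto\mathbb Ee^{-t\xi_u}$. Hence $I>0$, and

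$$e^{-I(u')}\le\mathbb Ee^{-\tau(u)\xi_{u'}}\le e^{-I(u)}+C|u-u'|\,\mathbb E\big[Me^{CM|u-u'|}e^{-\tau(u)\xi_u}\big].$$

Hölder's inequality bounds the last expectation when $|u-u'|$ is small. Exchanging $u$ and $u'$ shows that $I$ is Lipschitz.

**(II) Order of the tail.** Suppressing $u$, we have

$$\mathbb P(\Sigma_h\in E)=e^{-Ih}\,\tilde{\mathbb E}[e^{\tau\Sigma_h};\,\Sigma_h\in E].$$

By the Berry–Esseen theorem, every unit interval has tilted probability at most $Ch^{-1/2}$. Summing a geometric series gives the upper bound in (a).

The same theorem gives $\tilde{\mathbb P}(-R\le\Sigma_h<-1)\ge(c(R-1)-C)h^{-1/2}$ for $h\ge R^2$. A large fixed $R$ gives the lower bound for these $h$.

For $h<R^2$, use $\mathbb P(\Sigma_h<-x_0)\ge\mathbb P(\xi_u<-x_0)^h$. The mean negative part $\mathbb E\xi_u^-$ is continuous and positive, and $\mathbb E\xi_u^2$ is bounded. By Cauchy–Schwarz, $\inf_u\mathbb P(\xi_u<-x_0)>0$ for small $x_0$.

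**(III) Small intervals.** Let $\phi$ and $\tilde\phi$ be the original and tilted characteristic functions. For an independent copy $\xi'$, restricting to $\{\xi,\xi'\le R\}$ gives

$$1-|\tilde\phi(\omega)|^2=\tilde{\mathbb E}[1-\cos\omega(\xi-\xi')]\ge e^{-2\tau R}\big[1-|\phi(\omega)|^2-4\mathbb P(\xi>R)\big].$$

For large fixed $R$, this is at least $c$ on $|\omega|\ge1$. Iterating $1-\cos2x\le4(1-\cos x)$ extends the bound to

$$|\tilde\phi(\omega)|\le e^{-c\min(\omega^2,1)}\qquad(\omega\in\mathbb R). \tag{7}$$

Esseen's inequality states that $\mathbb P(|Y|\le x)\le Cx\int_{-1/x}^{1/x}|\mathbb Ee^{i\omega Y}|\,d\omega$ for every real random variable $Y$ (Petrov, 1995). It yields

$$\tilde{\mathbb P}(|\Sigma_h|\le x)\le C(xh^{-1/2}+e^{-ch}), \tag{8}$$

and (b) follows.

**(IV) The prefactor.** Let $f(y)=e^{\tau y}\mathbf 1\{y<0\}$, so that $q=e^{-Ih}\tilde{\mathbb E}f(\Sigma_h)$. Let $Y$ be independent and uniform on $[-1/h,1/h]$. We have $|f(y+Y)-f(y)|\le\tau/h$ when $|y|>1/h$. By (8), adding $Y$ to $\Sigma_h$ changes the expectation by $O(1/h)$. Fourier inversion gives

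$$\tilde{\mathbb E}f(\Sigma_h+Y)=\frac1{2\pi}\int_{\mathbb R}\frac{\tilde\phi(\omega)^h}{\tau-i\omega}\,\frac{\sin(\omega/h)}{\omega/h}\,d\omega.$$

The region $|\omega|>1$ contributes $O(he^{-ch})$. Elsewhere, substitute $\omega=t/\sqrt h$. Bounded third moments give $\tilde\phi(t/\sqrt h)^h\to e^{-\tilde\sigma^2t^2/2}$ uniformly in $u$, and (7) supplies a dominating function. The expression is therefore $(1+o(1))/(\tau\tilde\sigma\sqrt{2\pi h})$, which proves (c). ∎

Put $H=T^{1/10}$. By (4), $L^3=o(H)$.

**Lemma B.3 (Hold estimates).** Under Assumptions 1–2, uniformly for $1\le h\le H$ and $|s-uT|\le H$,

$$\ell(s,h)=\mu(u)h(h-1)+O(1/H),\qquad p(s,h)\asymp Q_u(h). \tag{9}$$

If Assumption 3 also holds, then in the same range

$$p(s,h)=q(u,h)\{1+O(1/H+e^{-ch})\}. \tag{10}$$

For every $h$, we have $\ell(s,h)\ge ch(h-1)$, and removing the first or last period of a hold lowers its delay by at least $c(h-1)$. For $h\ge H/4$, we have $p(s,h)\le e^{-cH}$.

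*Proof.* Take $\delta=T^{-1/3}$ and $\mathcal E=\mathcal E_\delta\cap\{\max_tM_t\le T^{1/8}\}$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E^c)\le e^{-cT^{1/8}}$. Using Lemma B.1 on $\mathcal E$ and Cauchy–Schwarz on $\mathcal E^c$, we obtain

$$m_t=\mu(t/T)+O(T^{-1/3})\ge c.$$

All claims about $\ell$ follow from (6), since $H^2T^{-1/3}\le1/H$.

On $\mathcal E$, for $h,s,u$ in the stated range,

$$\Big|T(V_{s+h}-V_s)-\sum_{j=1}^h\xi_u(Z_{s+j})\Big|\le CH\,T^{1/8-1/3}\le\frac1H.$$

Consequently,

$$\mathbb P(\Sigma_h^u<-1/H)-\mathbb P(\mathcal E^c)\le p(s,h)\le\mathbb P(\Sigma_h^u<1/H)+\mathbb P(\mathcal E^c).$$

Here $\mathbb P(\mathcal E^c)=o(Q_u(h)/H)$, because $H=o(T^{1/8})$. Lemma B.2(a) gives the risk bound in (9), and Lemma B.2(b) gives (10).

Finally, cut a hold of length at least $H/4$ into pieces with lengths in $[H/8,H]$. A decrease over the hold requires a decrease over some piece. A union bound and (9) prove the last claim. ∎

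### B.3 Proof of Lemma 1

Write $d_k=h_k-z/I(u_k)$. The safety constraint reads $e^LS_T\le T$, and

$$e^LQ_u(h)/h=(L/h)^{3/2}e^{z-I(u)h}. \tag{11}$$

**(I) A feasible schedule.** Take $h_k=\lceil z/I(u_k)\rceil+R$ for a fixed integer $R$, followed by a terminal remainder. By (9) and (11), $e^Lp_k\le Ce^{-cR}h_k$. The schedule is therefore feasible for large $R$. Its total delay is at most $T(Bz+C)$.

**(II) A lower bound for each hold.** For an arbitrary schedule, set $p_K=0$ and

$$W_k=\ell_k+e^Lp_k-z\int_{t_k}^{t_{k+1}}A(t/T)\,dt.$$

If $k<K$ and $h_k\le H$, then (9), (11), and Lipschitz continuity of $A$ give

$$W_k\ge h_k\big[\mu(u_k)d_k+c(L/h_k)^{3/2}e^{-I(u_k)d_k}-C\big]\ge h_k(c|d_k|-C).$$

The second inequality uses $L/h_k\ge c$ when $d_k<0$.

For every $k$, we also have

$$W_k\ge ch_k(h_k-1)-CLh_k.$$

This is at least $ch_k|d_k|$ when $h_k>H$. It also gives $W_K\ge ch_K^2-CL^2$. Summing over a feasible schedule yields

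$$\sum_{k\le K}\ell_k\ge TBz+c\sum_{k<K}h_k|d_k|+ch_K^2-CT.$$

Comparison with (I) proves both claims. ∎

### B.4 Proof of Theorem 1

Fix an optimal schedule. Call an index $k<K$ *regular* if $|d_k|\le\sqrt L$. A *window* is a set of $N=\lceil L^2\rceil$ consecutive indices in $\{0,\dots,K-1\}$. By Lemma 1, nonterminal holds with $|d_k|\le C$ cover at least $T/2$ periods. In particular, such holds exist, and $K\ge cT/L\ge N$.

We will rearrange holds near a regular index $k$. Suppose $O(N)$ holds of length $h_k+O(1)$ are translated while staying within $O(L^3)$ periods of $t_k$. By (9) and (10) with $u=u_k$, their total delay and risk change by

$$O(N/H)=o(1)\qquad\text{and}\qquad O\big(N/H+Ne^{-cL}\big)\,Q_{u_k}(h_k)=o(Q_{u_k}(h_k)), \tag{12}$$

respectively.

**(I) Local balance.** *In a window containing a regular index $k$, any two lengths differ by at most one.*

Suppose not. Grow an interval of indices from $\{k\}$ inside the window, one index at a time, until it first contains two lengths $n$ and $n'\ge n+2$. One of these belongs to the newest index. All older holds have lengths in $[h_k-1,h_k+1]$ and lie within $O(L^3)$ periods of $t_k$. Also, $n\le h_k+1$.

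Let $R$ be a large fixed integer. Set $r=R$ if $n'-n\ge2R$, and $r=1$ otherwise. Transfer $r$ periods from the longer hold to the shorter one, translating the holds between them. With $u=u_k$, (12) shows that the translation changes delay by $o(1)$ and risk by $o(Q_u(n))$.

If $n'\le H/2$, then (9) shows that total delay changes by

$$-2\mu(u)\,r\,(n'-n-r)+o(1)<0.$$

If $n'>H/2$, the longer hold saves at least $cH$ and the shorter one adds $O(L)$. Delay again decreases.

It remains to check the risk. If $n'-n\ge2R$, both new lengths are at least $n+R$. By Lemma B.3, their combined risk is at most $Ce^{-cR}Q_u(n)+e^{-cH}$, while the old shorter hold alone had risk at least $cQ_u(n)$. Since $n=O(L)=o(H)$, total risk decreases once $R$ is large enough.

If $2\le n'-n<2R$, both lengths are of order $L$. By (10) and Lemma B.2(c), total risk changes by

$$-\kappa(u)Q_u(n)\Big[\big(1-e^{-I(u)}\big)\big(1-e^{-I(u)(n'-n-1)}\big)+o(1)\Big]<0.$$

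In each case we obtain a feasible schedule with smaller regret, a contradiction.

The same transfer with $r=R$ applies to the last two holds, since the terminal hold has no risk. Hence

$$h_K<h_{K-1}+2R\qquad\text{if }K-1\text{ is regular}. \tag{13}$$

**(II) A common price of risk.** Define

$$\Lambda(u,x)=\frac{\mu(u)\,e^{I(u)x-z}}{2w(u)\sinh(I(u)/2)},\qquad\text{so that}\quad\Lambda(u,x)=\lambda\,e^{I(u)(x-y_\lambda(u))}\ \text{ for every }\lambda>0. \tag{14}$$

For $|n-z/I(u)|\le2\sqrt L$, Lemma B.2(c) and (11) give, uniformly,

$$e^Lq(u,n)/n=(1+o(1))\,w(u)\,e^{z-I(u)n}. \tag{15}$$

Taking a difference, we obtain

$$e^L\Big[\frac{q(u,n)}n-\frac{q(u,n+1)}{n+1}\Big]=(1+o(1))\frac{\mu(u)}{\Lambda(u,n+\frac12)}. \tag{16}$$

Call $(k,n)$ *active* if $k$ is regular and some window containing $k$ has at least $L^{3/2}$ holds of length $n$. By (I), such a pair satisfies $|h_k-n|\le1$. Since $N/2\ge L^{3/2}$, every regular $k$ belongs to an active pair.

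An active pair permits two moves that keep the endpoints of its window fixed. Their effects follow from (9), (10), (12), and (16).

- *Lengthening* replaces $n+1$ holds of length $n$ by $n$ holds of length $n+1$. With $x=\mu(u_k)n(n+1)$, delay rises by $x+o(1)$ and $e^LS_T$ falls by $(1+o(1))\,x/\Lambda(u_k,n+\frac12)$.
- *Shortening* replaces $n-1$ holds of length $n$ by $n$ holds of length $n-1$. With $x'=\mu(u_k)n(n-1)$, delay falls by $x'+o(1)$ and $e^LS_T$ rises by $(1+o(1))\,x'/\Lambda(u_k,n-\frac12)$.

Take active pairs $(k,n)$ and $(k',n')$, with amounts $x$ and $x'$ respectively, and fix $\gamma>0$. Lengthen $j$ times at the first pair and shorten $j'$ times at the second, where $j'$ is the least integer with $j'x'\ge jx+1$. Since $x,x'\asymp L^2$, a large constant $j=j(\gamma)$ ensures that $j'$ is bounded and $j'x'\le(1+\gamma)jx$.

These moves use $O(L)$ holds in total. They can therefore be made on disjoint sets of holds even if the windows overlap, in which case (12) applies to the union of the windows.

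Total delay falls by at least $1-o(1)$, so optimality forces total risk to rise. Thus

$$\Lambda(u_{k'},n'-\tfrac12)\le(1+\gamma+o(1))\,\Lambda(u_k,n+\tfrac12),$$

uniformly over active pairs. Let $\lambda_T$ be the minimum of $\Lambda(u_k,n+\frac12)$ over these pairs. Since $\gamma$ is arbitrary, (14) gives

$$|n-y_{\lambda_T}(u_k)|\le\tfrac12+o(1)\qquad\text{for every active pair }(k,n). \tag{17}$$

**(III) Every index is regular.** By (17), each regular $k$ satisfies $|h_k-y_{\lambda_T}(u_k)|\le\frac32+o(1)$. Applying this to an index with $|d_k|\le C$ shows that $\log\lambda_T=O(1)$. Consequently $d_k=O(1)$ uniformly over all regular indices.

If $k$ is regular and $k'<K$ is adjacent to it, then (I) gives $|d_{k'}-d_k|\le1+O(L^2/T)$. Thus $k'$ is regular, and the uniform bound applies to it in turn. By induction, every $k<K$ is regular. Together with (13), this proves (a).

Now cover $\{0,\dots,K-1\}$ by $\lceil K/N\rceil$ windows. Each contains at most two lengths, so it has at most $L^{3/2}$ indices $k$ for which $(k,h_k)$ is not active. Equation (17) proves (b).

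**(IV) Passing to integrals.** This step and the next apply to any sequence of schedules satisfying (a) and (b) with $\log\lambda_T=O(1)$.

Let $\mathsf h(u)=h_k$ on $[u_k,u_{k+1})$ for $k<K$, and $\mathsf h(u)=h_{K-1}$ on $[u_K,1]$. Put $X_T=\mathsf h-y_{\lambda_T}$. The function $y_{\lambda_T}$ varies by $o(1)$ over distances $O(L/T)$. Hence $X_T$ is bounded, and $|X_T|\le\frac12+o(1)$ outside a set of measure $o(1)$. Equations (9), (10), (14), and (15) give

$$\frac{S_T}\epsilon=\int_0^1we^{z-I\mathsf h}\,du+o(1)=\frac1{\lambda_T}\int_0^1\frac{\mu\,e^{-IX_T}}{2\sinh(I/2)}\,du+o(1), \tag{18}$$

$$2T\mathcal R_T=\int_0^1\mu\,(\mathsf h-1)\,du+o(1),\qquad K=T\int_0^1\frac{du}{\mathsf h}+O(1). \tag{19}$$

**(V) Equidistribution.** Suppose $I$ is nonflat. Along any subsequence on which $\lambda_T$ converges, $y_{\lambda_T}=z/I+\psi+o(1)$ uniformly, for a continuous function $\psi$. For continuous $f$ and a nonzero integer $j$,

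$$\int_0^1f\,e^{2\pi ijy_{\lambda_T}}\,du=\int_0^1f\,e^{2\pi ij\psi}\,e^{2\pi ijz/I}\,du+o(1)\longrightarrow0.$$

Indeed, the image of the measure $fe^{2\pi ij\psi}du$ under $1/I$ is absolutely continuous, and the Riemann–Lebesgue lemma applies.

For uniform $U$, the pair $(U,\,y_{\lambda_T}(U)\bmod1)$ therefore converges to the uniform law on $[0,1]\times\mathbb R/\mathbb Z$. Now $X_T\equiv-y_{\lambda_T}\pmod 1$, and $|X_T(U)|\le\frac12+o(1)$ with probability tending to one. It follows that

$$(U,X_T(U))\ \Longrightarrow\ \text{uniform on }[0,1]\times[-\tfrac12,\tfrac12]. \tag{20}$$

Since $\int_{-1/2}^{1/2}e^{-Ix}dx=2\sinh(I/2)/I$, equation (18) becomes

$$S_T/\epsilon=B/\lambda_T+o(1). \tag{21}$$

**(VI) The multiplier.** Return to an optimal schedule. A single shortening move lowers delay and adds risk $O(L^2e^{-L})=O(\epsilon L^2/T)$. This move must be infeasible. Therefore, whether or not $I$ is nonflat,

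$$S_T=(1-o(1))\,\epsilon. \tag{22}$$

In the nonflat case, (21) gives $\lambda_T\to B$, so $y_{\lambda_T}=y_B+o(1)$ uniformly. By (20), holds with $|h_k-y_B(u_k)|\ge\frac12$ cover $o(T)$ periods. All nonterminal holds have length of order $L$, so there are $o(K)$ such holds. This proves (c). ∎

### B.5 Proof of Corollary 1

Equations (10) and (15) give $p_k=(1+o(1))(\epsilon/T)\,h_k\,we^{z-Ih_k}$. Substituting $h_k\sim L/I$ and (14) proves the first claim. Summing over $u_k\in J$ gives $\epsilon$ times the right side of (18), with the integral restricted to $J$. Equation (20) and $\lambda_T\to B$ prove the second claim. ∎

### B.6 Proof of Corollary 2

**(I) The general formula.** Let $g_\lambda(u,n)=\mu(n-1)+\lambda we^{z-In}$. By (14),

$$g_\lambda(u,n+1)-g_\lambda(u,n)=\mu\big[1-e^{I(y_\lambda-n-1/2)}\big].$$

Thus $g_\lambda(u,\cdot)$ is minimized by the integers nearest to $y_\lambda(u)$. For an optimal schedule, $g_{\lambda_T}(u,\mathsf h(u))$ exceeds this minimum by $O(1)$ everywhere, and by $o(1)$ outside a set of measure $o(1)$. Equations (18), (19), and (22) give $D_T(\lambda_T)=2T\mathcal R_T^\star+o(1)$.

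For bounded $\lambda$, using $n=\mathsf h(u)$ in (5) gives $D_T(\lambda)\le2T\mathcal R_T^\star+o(1)$ uniformly. Using $n=\mathsf h(u)+1$ gives $D_T(\lambda)\le2T\mathcal R_T^\star+C-c\lambda$, which handles large $\lambda$. This proves (5).

**(II) The nonflat case.** By (20), $\int_0^1fX_T\,du\to0$ for every continuous $f$. The regret formula follows from (19). For the count, use the uniform expansion

$$\frac1{\mathsf h}=\frac1{y_B}-\frac{I^2X_T}{L^2}+o(L^{-2}).$$

The rounding rule satisfies properties (a) and (b) of Theorem 1 with $\lambda_T=Be^\gamma$. Its risk is therefore given by (21). Its regret follows from (19), (20), and $y_{Be^\gamma}=y_B+\gamma/I$.

**(III) The homogeneous case.** Here $D_T$ is concave and piecewise linear, with slope $e^{I(n_T+f_T-n)}-1$ where $n$ is the minimizer. It attains its maximum where $n_T$ and $n_T+1$ tie, namely at $\lambda=\mu e^{-If_T}/(1-e^{-I})$. Substitution gives the stated value. ∎

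### B.7 Proof of Theorem 2

We use two classical facts about independent centered variables $Y_i$ with $\mathbb P(|Y_i|>x)\le Cx^{-\alpha}$, where $\alpha>2$. The first is the Fuk–Nagaev bound

$$\mathbb P\Big(\max_{t\le n}\Big|\sum_{i\le t}Y_i\Big|>x\Big)\le Cnx^{-\alpha}+(Cn/x^2)^\alpha. \tag{23}$$

It follows by truncating each tail at $x/\alpha$ and applying the maximal form of Bennett's inequality. The second is due to Nagaev (1981): if the $Y_i$ are identically distributed and $\mathbb P(Y_1>x)\sim bx^{-\alpha}$, then $\mathbb P(\sum_{i\le n}Y_i>xn)\sim nb(xn)^{-\alpha}$ for each fixed $x>0$.

**(I) Local estimates.** For fixed $\delta$, (23) gives $\mathbb P(\mathcal E_\delta^c)\le C_\delta T^{1-\alpha}=o(1/T)$. Since $v$ is bounded and $\delta$ is arbitrary, Lemma B.1 yields $m_t=\mu(t/T)+o(1)$ uniformly. In particular, $\ell(s,h)\ge ch(h-1)$ for all $h$.

Suppose $s/T\to u$, $h\to\infty$, and $h=o(T)$. For $R\ge2\mathbb EM_1$, (23) gives

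$$\mathbb P\Big(\sum_{j=1}^hM_{s+j}>Rh\Big)\le CR^{-\alpha}h^{1-\alpha}.$$

By Lemma B.1, the difference between $T(V_{s+h}-V_s)$ and $\sum_{j=1}^h\xi_u(Z_{s+j})$ is at most $C\delta Rh$, except with probability $(CR^{-\alpha}+o(1))h^{1-\alpha}$. Apply Nagaev's theorem to $\mu(u)-\xi_u$ with $x=\mu(u)\pm C\delta R$. Letting $\delta\to0$ and then $R\to\infty$, and using (6) for the delay, we obtain

$$p(s,h)\sim h\,b(u)\,(\mu(u)h)^{-\alpha},\qquad\ell(s,h)\sim\mu(u)h^2. \tag{24}$$

For fixed $h$, the same comparison gives $\liminf p(s,h)\ge\mathbb P(\Sigma_h^u<0)>0$.

Write $\Gamma=\Gamma_T$. Passing to subsequences shows that $p(s,h)\ge ch^{1-\alpha}$ for all $h\le\Gamma$. It also shows that (24), with $u=s/T$, is uniform when $h/\Gamma$ stays in a compact subset of $(0,\infty)$.

**(II) A feasible schedule.** Put $x_*(u)=\beta^{1/\alpha}b(u)^{1/(\alpha+1)}$. Then

$$\int_0^1x_*\,du=\beta^{1+1/\alpha},\qquad\int_0^1b\,x_*^{-\alpha}\,du=1.$$

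For fixed $\gamma>0$, take $h_k=\lceil(1+\gamma)\Gamma x_*(u_k)/\mu(u_k)\rceil$, followed by a terminal remainder. By (24), $S_T/\epsilon\to(1+\gamma)^{-\alpha}$ and $2T\mathcal R_T/\Gamma\to(1+\gamma)\beta^{1+1/\alpha}$. Hence

$$\limsup\,2T\mathcal R_T^\star/\Gamma\le\beta^{1+1/\alpha}. \tag{25}$$

An optimal schedule therefore has $h_K^2=O(T\Gamma)$, so $h_K=o(T)$.

**(III) The matching lower bound.** Set $\lambda=\beta^{1+1/\alpha}/\alpha$. The strictly convex function $x\mapsto x+\lambda b(u)x^{-\alpha}$ is minimized at $x_*(u)$, with value $F_*(u)=(1+1/\alpha)x_*(u)$. Note that $\int_0^1F_*\,du=\beta^{1+1/\alpha}+\lambda$.

For an optimal schedule, set $p_K=0$ and

$$F_T(u)=\frac{\ell_k}{\Gamma h_k}+\lambda\Gamma^\alpha\frac{p_k}{h_k},\qquad u\in[u_k,u_{k+1}).$$

Feasibility and (25) give

$$\int_0^1F_T\,du\le\frac{2T\mathcal R_T^\star}\Gamma+\lambda\le\int_0^1F_*\,du+o(1). \tag{26}$$

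On nonterminal holds with $h_k/\Gamma\notin[1/R,R]$, the bounds in (I) give $F_T\ge cR$. Fix $R$ so that this exceeds $1+\max F_*$. On the other nonterminal holds, (24) gives

$$F_T(u)=x+\lambda b(u)x^{-\alpha}+o(1),\qquad x=\mu(u)h_k/\Gamma.$$

Thus $F_T\ge F_*-o(1)$ outside the terminal interval, which has vanishing length. Combining this with (26) proves the regret formula and shows that $F_T-F_*\to0$ in measure.

Since $x_*(u)$ is the unique minimizer, compactness shows that the step function with values $\mu(u_k)h_k/\Gamma$ converges to $x_*$ in measure. This is the claim about the intervals. ∎
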